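# The Complexity Spectrum of Compliance Checking with Shared Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the policy language $\mathcal{PL}$, compliance with the consent of data subjects is checked by subsumption with respect to an external vocabulary. If simple policies contain a bounded number of intervals, this takes polynomial time for every fixed Horn-$\mathcal{SRIQ}$ vocabulary that shares no roles with them. We keep the bound on intervals and let policies use, but not redefine, the vocabulary's roles. We prove that, up to polynomial-time Turing equivalence, the compliance problems of fixed, datatype-free vocabularies are then exactly the problems in NP for Horn-$\mathcal{SRIQ}$, in ExpTime for $\mathcal{SRIQ}$, and in coNExpTime for $\mathcal{SROIQ}$. Convex vocabularies and a single shared role, defined by role chains, suffice. It follows, with no complexity assumption, that the tractability of a $\mathcal{SRIQ}$ vocabulary is undecidable and that no single exponent bounds the cost of all tractable ones.

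**Keywords:** GDPR · Policy language · Convexity · Computational complexity

## 1 Introduction

Under the European General Data Protection Regulation (GDPR), an organization that relies on consent may use personal data only in the ways that the data subjects have accepted. In the policy language $\mathcal{PL}$ [3], the intended processing and the consent are written as description logic concepts, and a compliance check is a subsumption test between the two. The terms occurring in policies come from vocabularies maintained by third parties. Checks are very frequent, so one would like to know which vocabularies keep them fast.

Bonatti, Ioffredo, Petrova and Sauro [4] gave a sufficient condition. If the vocabulary is in Horn-$\mathcal{SRIQ}$ and shares only concept names with the policies, then it can be used as an oracle. With boundedly many intervals per simple policy, compliance is decided in polynomial time relative to that oracle, and for a fixed vocabulary the oracle is a finite table. They identify *convexity* as essential for tractability, and they ask to what extent vocabularies can be compiled into plain $\mathcal{PL}$.

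The separation of roles is a real restriction. A vocabulary may describe how recipients are related, yet a consent policy cannot use these relations to speak of "a subsidiary of a hospital". One may hope to lift the restriction and classify the vocabularies into easy and hard ones, perhaps by some refinement of convexity.

In this paper we determine all the complexities that occur when the vocabulary is fixed and the policies may use its symbols. As in [4], the number of intervals per simple policy is bounded. Vocabularies have no concrete properties, and the input adds no axioms that constrain their terms. Up to polynomial-time Turing equivalence, the result is the following (Theorem 1).

| Vocabulary language | Compliance problems of its vocabularies |
|---|---|
| Horn-$\mathcal{SRIQ}$ | exactly the problems in NP |
| $\mathcal{SRIQ}$ | exactly the problems in ExpTime |
| $\mathcal{SROIQ}$ (the logic of OWL2-DL) | exactly the problems in coNExpTime |

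Every problem is obtained with a convex vocabulary, and one shared role is enough. For example, there is a Horn vocabulary for which compliance checking is equivalent to graph isomorphism. Convex $\mathcal{SRIQ}$ vocabularies can provably require quasi-polynomial time, or polynomial time of arbitrarily high degree. The tractable $\mathcal{SRIQ}$ vocabularies are not recursively enumerable, so no decidable profile of OWL2 consists of exactly those.

It is not difficult to make a vocabulary carry out a computation for a given problem $L$. The difficulty is to prevent policies from inspecting that computation, or from reusing its parts, in order to ask questions harder than $L$. Our vocabularies report the outcome of each comparison by the length of a path. Next to that path they place a second one, which reports every length except the relevant one. Policies contain no negation, so the second path hides everything but one bit.

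Section 2 contains the preliminaries, and Section 3 the part of the encoding common to all three logics. Sections 4 and 5 construct the vocabularies. Section 6 proves the main theorem and its consequences. Related work is discussed in Section 7.

## 2 Preliminaries

We use the standard syntax and semantics of $\mathcal{SROIQ}$ [12]. Its fragment without nominals and the universal role is $\mathcal{SRIQ}$, whose Horn fragment is Horn-$\mathcal{SRIQ}$ [18]. We do not require Horn axioms to be in normal form: unions may occur on the left, and $\sqcap,\exists,\forall$ may be nested on the right. A *vocabulary* $\mathcal O$ is a knowledge base in one of these logics, without concrete properties.

*Simple $\mathcal{PL}$ concepts* are given by the grammar
$$C ::= A \mid \bot \mid \exists f.[l,u] \mid \exists R.C \mid C\sqcap C,$$
where $A$ is a concept name, $R$ a role name, and $f$ a concrete property with values in $\mathbb N$. *Full* concepts are unions of simple ones. A *main knowledge base* $\mathcal K$ consists of axioms $\mathsf{func}(R)$, $\mathsf{func}(f)$, $\mathsf{range}(R,B)$, $A\sqsubseteq B$ and $\mathsf{disj}(A,B)$, where $A,B$ are concept names. We fix an arbitrary constant $c\ge0$.

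**Definition 1 (Compliance problem).** An instance of $\mathrm{CC}(\mathcal O)$ consists of

- full $\mathcal{PL}$ concepts $C,D$ over any signature, with at most $c$ intervals in each disjunct of $C$, and
- a main knowledge base $\mathcal K$ in which symbols of $\mathcal O$ occur only as the name $B$ in $\mathsf{range}(R,B)$ or $A\sqsubseteq B$.

The question is whether $\mathcal K\cup\mathcal O\models C\sqsubseteq D$.

Thus any axiom that constrains the vocabulary's terms is counted as a part of $\mathcal O$. We call $\mathcal O$ *convex* if, for all simple $C,D_1,\dots,D_k$ with $C$ interval-free, $\mathcal O\models C\sqsubseteq D_1\sqcup\dots\sqcup D_k$ implies $\mathcal O\models C\sqsubseteq D_j$ for some $j$.

We write $\le_m$ and $\le_{tt}$ for polynomial-time many-one and truth-table reducibility. Both imply polynomial-time Turing reducibility.

In what follows, the interval constraints of the query at hand are treated like concept names, and homomorphisms must preserve them. A *simulation* is a relation between two interpretations such that, for each of its pairs $(d,e)$:

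- every concept name true at $d$ is true at $e$;
- for each role *name* $R$, every $R$-successor of $d$ is related to some $R$-successor of $e$.

We write $d\preceq e$ if some simulation contains $(d,e)$. Then every $\mathcal{PL}$ concept of the query that holds at $d$ holds at $e$. Note that simulations, like policies, never follow an edge backwards.

The first lemma restates the normalization and interval splitting of [3,4].

**Lemma 1.** *Given an instance in which $C$ is simple, one can compute in polynomial time a set of finite interpretations, the* trees *of $C$, such that:*

1. *each is a directed tree and a model of $\mathcal K$, and its root satisfies $C$;*
2. *if $\mathcal I\models\mathcal K$ and $e\in C^{\mathcal I}$, then some tree has a homomorphism to $\mathcal I$ that maps the root to $e$.*

*If $C$ is interval-free, there is at most one tree, and it does not depend on $D$.*

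*Proof.* Start with the syntax tree of $C$. Merge siblings reached by the same functional role, intersect the intervals of each functional property at each node, and add the names required by ranges and inclusions. If some node gets $\bot$, an empty interval, or two disjoint names, return the empty set.

Otherwise, cut $\mathbb N$ into linearly many *pieces*, on each of which membership in every interval of the query is constant. For each of the at most $c$ remaining constraints, choose a piece contained in it and use its least value. Each choice gives a tree with property 1. For property 2, choose the pieces that contain the witnessing values in $\mathcal I$. ∎

## 3 Semantic Encoding of Words and Tests

Our vocabularies have six concept names $S,B_0,B_1,E,F,G$ and a distinguished role name $r$. All the other labels that we use, such as $\mathit{Root}$ or $W_b$, are *hidden concepts*. A hidden concept $X$ abbreviates $\exists X?.\mathsf{Self}$, where $X?$ is a role name reserved for it. A policy describes a tree, so it cannot assert a hidden concept. Moreover, $X?$ can be used as a test inside a role chain, as in [14].

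Let $\mathit{Hid}$ be the union of all hidden concepts. Its instances are called *hidden elements*. Each vocabulary contains the following axioms, for $b\in\{0,1\}$:

$$
\begin{aligned}
&S\sqsubseteq\exists r.\exists\mathsf{wd}^-.\mathit{Root} &&(1)\\
&\mathit{Root}\sqcup\mathit{Tail}\sqsubseteq\exists\mathsf{ch}^-.\mathit{Tail} &&(2)\\
&\mathit{Root}\sqcup\mathit{Word}\sqsubseteq\exists\mathsf{ch}.(\mathit{Word}\sqcap W_b\sqcap\exists\mathsf{wd}.B_b) &&(3)\\
&\mathit{Root}\sqcup\mathit{Word}\sqsubseteq\exists\mathsf{gap}.\top\sqcap\exists\mathsf{all}.(B_0\sqcap B_1\sqcap E\sqcap F\sqcap G) &&(4)\\
&\mathsf{wd}^-\circ\mathsf{ch}\circ\mathsf{wd}\sqsubseteq r,\quad \mathsf{wd}^-\circ\mathsf{gap}\sqsubseteq r,\quad \mathsf{gap}^-\circ\mathsf{all}\sqsubseteq r,\quad \mathsf{all}^-\circ\mathsf{all}\sqsubseteq r &&(5)\\
&\mathsf{nx}\sqsubseteq\mathsf{down},\quad \mathsf{down}\circ\mathsf{down}\sqsubseteq\mathsf{down} &&(6)
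\end{aligned}
$$

They generate a hidden tree of all binary words, with an infinite tail above its root. Computations will be attached to the words by the role $\mathsf{nx}$.

A *track* is a role name $\kappa$ together with a set of roles, its *moves*, and a concept $\mathit{Al}$ subsumed by $\mathit{Hid}$, its *alarm*. Adding the track to a vocabulary means adding
$$\mathit{Hid}\sqsubseteq\exists\kappa.F,\qquad \mathit{Al}\sqsubseteq\forall\kappa.E,\qquad \kappa^-\circ R\circ\kappa\sqsubseteq r\ \text{ for each move }R. \qquad(7)$$
Suppose that $e_0,e_1,\dots$ is a walk through hidden elements along moves of $\kappa$. Choosing for each $e_i$ a $\kappa$-successor in $F$, we obtain an $r$-path, which we call a *$\kappa$-thread*. It satisfies $E$ at position $i$ whenever $e_i$ satisfies the alarm.

An *encoding vocabulary* consists of (1)–(6) and further axioms of two kinds, without the universal role:

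- concept inclusions that do not mention $r$ and whose left-hand side is subsumed by $\mathit{Hid}$;
- role inclusions in which $r$ does not occur on the left and no role $X?$ occurs on the right.

In our constructions, the only proper chains whose right-hand side is not $r$ are transitivity axioms, and the role inclusions are regular.

Next we describe what policies will be able to see. A *gadget* is an interpretation of $r,E,F,G$ with a distinguished root that satisfies $F$ or $G$. We identify a gadget with its root. Let $\mathcal G$ assign a set of gadgets $\mathcal G(x)$ to each nonempty binary word $x$. The interpretation $\mathcal U_{\mathcal G}$ consists of:

- the words $x\in\{0,1\}^*$, with $r$-edges $x\to xb$, where $xb$ is labelled $B_b$;
- an unlabelled element $\square$ and an element $\blacksquare$ labelled $B_0,B_1,E,F,G$, with $r$-edges $x\to\square\to\blacksquare\to\blacksquare$ for all $x$;
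- a copy of each gadget in $\mathcal G(x)$, with an $r$-edge from $x$ to its root.

**Definition 2 (Realization).** An encoding vocabulary *realizes* $\mathcal G$ if the following hold for the empty word $\varepsilon$ of $\mathcal U_{\mathcal G}$.

- **(R1)** In every model, every instance $d$ of $\exists\mathsf{wd}^-.\mathit{Root}$ satisfies $\varepsilon\preceq d$.
- **(R2)** In some model $\mathcal J$, some instance $d$ of $\exists\mathsf{wd}^-.\mathit{Root}$ satisfies $d\preceq\varepsilon$.

The *gadget problem* of $\mathcal G$ asks, given $x$ and a simple concept $D$, whether some gadget in $\mathcal G(x)$ satisfies $D$. The next lemma shows that policies can ask nothing else, whichever symbols they use.

**Lemma 2.** *Suppose that $\mathcal O$ realizes $\mathcal G$. Then:*

*(a) $\mathcal O$ is convex.*

*(b) $\mathrm{CC}(\mathcal O)$ is $\le_{tt}$-reducible to the gadget problem of $\mathcal G$.*

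*(c) Let $x=x_1\cdots x_n$ with $n\geq 1$, and let the simple concept $D$ have $F$ or $G$ as a top-level conjunct. Then some gadget in $\mathcal G(x)$ satisfies $D$ iff*
$$\mathcal O\models S\sqsubseteq\exists r.\exists r.(B_{x_1}\sqcap\exists r.(B_{x_2}\sqcap\cdots\exists r.(B_{x_n}\sqcap\exists r.D)\cdots)). \qquad(8)$$

*Proof.* The disjuncts of $C$ can be treated separately, so let $C$ be simple and let $\mathcal T$ be one of its trees. Define $\mathcal T[\mathcal U]$ by closing $\mathcal T$ under the role inclusions of $\mathcal O$, adding a disjoint copy of $\mathcal U_{\mathcal G}$, and adding an $r$-edge from each instance of $S$ in $\mathcal T$ to $\varepsilon$. Define $\mathcal T[\mathcal J]$ in the same way from the $\mathcal J$ and $d$ of (R2), where symbols outside $\mathcal O$ are empty in $\mathcal J$. We claim:
$$\mathcal K\cup\mathcal O\models C\sqsubseteq D\quad\text{iff}\quad\text{the root of }\mathcal T[\mathcal U]\text{ satisfies }D\text{ for every tree }\mathcal T. \qquad(9)$$

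For the direction from left to right, we check that $\mathcal T[\mathcal J]$ is a model of $\mathcal K\cup\mathcal O$.

- A tree has no loops, and the closure adds no $X?$-edges. So no element of $\mathcal T$ is hidden, and (1) is the only concept inclusion of $\mathcal O$ that applies there. The edges to $d$ satisfy it.
- These edges do not affect the concept inclusions at the elements of $\mathcal J$. They trigger no role inclusion, since $r$ never occurs on the left.
- By Definition 1, $\mathcal K$ constrains neither the added edges nor the elements of $\mathcal J$.

Hence the root of $\mathcal T[\mathcal J]$ satisfies $D$. By (R2), so does the root of $\mathcal T[\mathcal U]$.

Conversely, let $\mathcal I\models\mathcal K\cup\mathcal O$ and $e\in C^{\mathcal I}$. Take the tree and the homomorphism given by Lemma 1. The homomorphism also preserves the edges added by the closure, because $\mathcal I$ satisfies the role inclusions. By (1) and (R1), it extends to a simulation from $\mathcal T[\mathcal U]$ to $\mathcal I$. So $e$ satisfies $D$, and (9) is proved.

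Statement (a) follows from (9), since an interval-free $C$ has at most one tree.

For (b), we can evaluate $D$ bottom-up on the closure of $\mathcal T$ once we know which of its simple subconcepts hold at $\varepsilon$. A subconcept fails there if it contains $\bot$, an interval, or a symbol other than $r,B_0,B_1,E,F,G$. Any other subconcept is evaluated top-down, starting at $x=\varepsilon$. At a word $x$, we check the top-level names and treat each conjunct $\exists r.D'$ as follows.

- If $D'$ has no top-level concept name, the conjunct holds, because $\square$ satisfies $D'$.
- If $D'$ has the top-level name $B_b$, the only possible witness is $xb$, and we continue there.
- Otherwise, the only possible witnesses are the gadgets at $x$. The conjunct fails if $x=\varepsilon$. If $x\ne\varepsilon$, we submit $(x,D')$ to the gadget problem.

This takes polynomial time, and all queries can be listed in advance.

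For (c), the only tree of $S$ is a single node, whose only $r$-successor in $\mathcal T[\mathcal U]$ is $\varepsilon$. The names $B_{x_i}$ force the path to $x$. The only successors of $x$ that satisfy $F$ or $G$ are its gadgets. ∎

When we verify (R1) and (R2), only the gadgets need attention. In any model, (2)–(5) provide hidden elements $e_x$ and $\mathsf{wd}$-successors $d_x$ of them, with $d_\varepsilon=d$. The $d_x$ have the labels and edges of the words of $\mathcal U_{\mathcal G}$, and successors corresponding to $\square$ and $\blacksquare$. There is also an infinite $\mathsf{ch}^-$-walk from $e_\varepsilon$ through instances of $\mathit{Tail}$.

Our models $\mathcal J$ will contain one hidden element $e_x$ for each word and a single tail, labelled as (1)–(3) require. We will specify only the remaining hidden elements. The model is then *completed* in two steps. First, for each hidden element and each role ($\mathsf{wd}$, $\mathsf{gap}$, a track, etc.) by which the axioms demand a non-hidden successor, we add exactly one new successor, a *port*, with only the required labels. The root gets a $\mathsf{wd}$-port too. Second, we close under the role inclusions. The edges leaving a port are then $r$-edges to ports, and they can be read off the chains.

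Finally, let $P_j$ be the gadget consisting of an infinite $r$-path, with positions $0,1,\dots$, that satisfies $F$ everywhere and $E$ only at position $j$. Let $\overline P_j$ be the same path with $E$ everywhere except at position $j$. Then
$$P_i\preceq\overline P_j\quad\text{whenever } i\ne j. \qquad(10)$$
For a finite set $I\subseteq\mathbb N$, let $\Pi(I)$ be the conjunction of $F$ and the concepts $(\exists r.)^iE$ for $i\in I$. One of these paths satisfies $\Pi(I)$ iff it has $E$ at all positions in $I$.

## 4 Encoding NP with Horn Vocabularies

We need a machine model in which the symbol read at each step was written a fixed number of steps earlier.

A *rotating machine* has an alphabet $\Gamma\supseteq\{0,1\}$, existential and universal states, three halting states $\mathit{acc},\mathit{yes},\mathit{no}$, and a non-halting initial state $q_0$. For each non-halting $q$ and each $a\in\Gamma$, it has a set $\Delta(q,a)$ of pairs $(b,q')$, which is nonempty if $q$ is universal. The successors of a configuration $(q,aw)$ are the configurations $(q',wb)$ with $(b,q')\in\Delta(q,a)$. Such a step *reads* $a$ and *writes* $b$.

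An *accepting tree* for $x\in\{0,1\}^+$ is a tree of configurations such that:

- the root is $(q_0,x)$ and the leaves are halting;
- each existential node has one of its successors as its child, and each universal node has all of them;
- no word occurs both at a $\mathit{yes}$-leaf and at a $\mathit{no}$-leaf.

The machine accepts $x$ if such a tree exists. The machines below have no infinite computations.

**Lemma 3.** *Let $L\subseteq\{0,1\}^+$.*

*(a) If a nondeterministic machine accepts $L$ in polynomial time and linear space, then so does a rotating machine that uses only existential states and $\mathit{acc}$. All its accepting runs on inputs of length $n$ have exactly $\ell(n)$ steps, for a polynomial $\ell$.*

*(b) If $L\in\mathrm{DTIME}(2^{O(n)})$, then $L$ is accepted by a rotating machine that does not use $\mathit{yes}$ and $\mathit{no}$.*

*(c) If $L\in\mathrm{NTIME}(2^{O(n)})$, then $L$ is accepted by a rotating machine with the following property $(\ast)$: on input $x$ it enters $\mathit{yes}$ or $\mathit{no}$ only after at least $|x|$ steps, and its word at that moment determines $x$.*

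*Proof.* A rotating machine can mark its first letter and use its word as a circular tape with several layers. In this way it simulates each step of a one-tape, linear-space alternating machine by a fixed number of rotations. For (a), add a counter that delays acceptance until a fixed polynomial number of rotations has been made. For (b), recall that $\mathrm{DTIME}(2^{O(n)})$ is alternating linear space [7].

For (c), take a one-tape nondeterministic machine for $L$ with time $2^{O(n)}$. The statement "at time $i$, cell $j$ of the run on $x$ contains $\sigma$" can be written as a word of length $n$ that has $x$ on one layer. After one initial rotation, the rotating machine chooses $i,j$ universally. It checks that the cells around $(i,j)$ contain exactly one symbol each and obey the usual local conditions for an accepting run.

To evaluate a statement, it guesses a truth value and branches universally. One branch continues the check. The other writes the statement and halts in $\mathit{yes}$ or $\mathit{no}$, according to the guess. An accepting tree exists iff the guesses can be made consistently with all the checks, that is, iff there is an accepting run. ∎

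Now let $L$, the machine and $\ell$ be as in Lemma 3(a). We use the following gadgets, whose roots are labelled $G$.

- $\mathit{Fail}_j$ has the single successor $\overline P_j$.
- $\mathit{Pass}_j$ has the successors $\overline P_j$ and $P_j$.
- $\mathit{Run}(m)$, for $m\ge1$, has the successors $P_{m-1}$ and $\mathit{Pass}_0,\dots,\mathit{Pass}_{m-1}$.
- $\mathit{Run}(m,p)$, for $0\le p<m$, is $\mathit{Run}(m)$ with $\mathit{Fail}_p$ in place of $\mathit{Pass}_p$.

Let $\mathcal G_L(x)$ contain all the gadgets $\mathit{Run}(m,p)$ and, if $x\in L$, also $\mathit{Run}(\ell(|x|))$.

The vocabulary generates below each word all sequences of transitions, whether or not they read the right letters. It also generates *dummy* sequences, with two new states $\mathit{pre}$ and $\mathit{post}$, in which every step but one passes its check for free. Put
$$
\begin{aligned}
\mathit{Step}(q)&=\{R_a\sqcap W_b\sqcap Q_{q'}\mid a\in\Gamma,\ (b,q')\in\Delta(q,a)\}\quad\text{for existential }q,\\
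\mathit{Step}(\mathit{pre})&=\{\mathit{Free}\sqcap Q_{\mathit{pre}},\ Q_{\mathit{post}}\},\qquad
\mathit{Step}(\mathit{post})=\{\mathit{Free}\sqcap Q_{\mathit{post}}\}.
\end{aligned}
$$
The vocabulary $\mathcal O_L$ extends (1)–(6) with
$$
\begin{aligned}
&\mathit{Word}\sqsubseteq\exists\mathsf{nx}.(\mathit{First}\sqcap X)\quad\text{for }X\in\mathit{Step}(q_0)\cup\mathit{Step}(\mathit{pre}) &&(11)\\
&Q_q\sqsubseteq\exists\mathsf{nx}.(\mathit{Later}\sqcap X)\quad\text{for }X\in\mathit{Step}(q) &&(12)\\
&\mathit{First}\sqcup\mathit{Later}\sqsubseteq\exists\mathsf{run}.G\sqcap\exists\mathsf{cell}.G,\qquad \mathit{Root}\sqsubseteq\forall\mathsf{ch}.\mathit{Top} &&(13)\\
&\mathsf{nx}^-\sqsubseteq\mathsf{up},\quad\mathsf{ch}^-\sqsubseteq\mathsf{up},\quad\mathsf{up}\circ\mathsf{up}\sqsubseteq\mathsf{up}. &&(14)
\end{aligned}
$$
It has three tracks, each with the moves $\mathsf{nx}^-$ and $\mathsf{ch}^-$:

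| Track | Alarm |
|---|---|
| $\mathsf{pos}$ | $\mathit{First}$ |
| $\mathsf{mask}$ | $\mathit{Later}\sqcup\mathit{Word}\sqcup\mathit{Root}\sqcup\mathit{Tail}$ |
| $\mathsf{src}$ | $\mathit{Top}$ |

Finally, each of the following chains is included in $r$:
$$
\begin{aligned}
&\mathsf{wd}^-\circ\mathsf{down}\circ Q_q?\circ\mathsf{run}\quad\text{for }q\in\{\mathit{acc},\mathit{post}\} &&(15)\\
&\mathsf{run}^-\circ\mathsf{pos},\quad\mathsf{run}^-\circ\mathsf{cell},\quad\mathsf{run}^-\circ\mathsf{up}\circ\mathsf{cell} &&(16)\\
&\mathsf{cell}^-\circ\mathsf{mask},\quad\mathsf{cell}^-\circ\mathit{Free}?\circ\mathsf{pos},\quad\mathsf{cell}^-\circ R_a?\circ\mathsf{up}\circ W_a?\circ\mathsf{src}\quad\text{for }a\in\Gamma. &&(17)
\end{aligned}
$$
This is an encoding vocabulary in Horn-$\mathcal{SRIQ}$.

**Lemma 4.** *$\mathcal O_L$ realizes $\mathcal G_L$.*

*Proof.* Build $\mathcal J$ by applying (11) and (12) exhaustively with new elements, labelling the two words of length one with $\mathit{Top}$, and completing. It is a model of $\mathcal O_L$. All its elements, labels and edges are forced by the axioms, starting from $e_\varepsilon$ and its port $d_\varepsilon$. So it maps homomorphically into any model, with $d_\varepsilon$ sent to any given instance of $\exists\mathsf{wd}^-.\mathit{Root}$. It therefore suffices to prove $\varepsilon\preceq d_\varepsilon$ and $d_\varepsilon\preceq\varepsilon$ in $\mathcal J$.

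Fix a word $x$ of length $n\ge1$. A *candidate* is an $\mathsf{nx}$-path $e_x,s_0,\dots,s_{m-1}$ that ends in $Q_{\mathit{acc}}$ or $Q_{\mathit{post}}$. By (15), the successors of $d_x$ not given by (5) are the $\mathsf{run}$-ports of the last elements of the candidates. We compare these with $\mathcal G_L(x)$.

For a candidate ending in $Q_{\mathit{acc}}$, let $y_0y_1\cdots$ be $x$ followed by the letters written along it, and call $s_j$ *good* if it reads $y_j$. All steps are good iff the candidate is an accepting run on $x$. For a candidate ending in $Q_{\mathit{post}}$, call $s_j$ *good* if it satisfies $\mathit{Free}$. Here exactly one step $s_p$ is not good, and every pair $(m,p)$ with $0\le p<m$ occurs.

Every hidden element has exactly one $\mathsf{nx}$- or $\mathsf{ch}$-predecessor, so threads do not branch. The $\mathsf{pos}$-thread from $s_j$ is $P_j$, and the $\mathsf{mask}$-thread is $\overline P_j$. The $\mathsf{src}$-thread from the element that carries $y_i$ is $P_i$. By (17), the successors of the $\mathsf{cell}$-port $c_j$ of $s_j$ are therefore:

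- $\overline P_j$;
- $P_j$, if $s_j$ satisfies $\mathit{Free}$;
- $P_i$ for each $i<n+j$ with $y_i=a$, if $s_j$ reads $a$.

So $P_j$ is among them iff $s_j$ is good. By (10), each $P_i$ with $i\ne j$ is simulated by $\overline P_j$. Hence $c_j$ and $\mathit{Pass}_j$ simulate each other if $s_j$ is good, and $c_j$ and $\mathit{Fail}_j$ simulate each other if it is not.

By (16), the $\mathsf{run}$-port of $s_{m-1}$ has the successors $P_{m-1},c_0,\dots,c_{m-1}$. If all steps are good, then $x\in L$ and $m=\ell(n)$, and the port and $\mathit{Run}(m)$ simulate each other. If some $s_p$ is not good, then the port is simulated by $\mathit{Run}(m,p)$, because $\mathit{Fail}_j\preceq\mathit{Pass}_j$ for all $j$. Thus each of these ports is simulated by a gadget in $\mathcal G_L(x)$.

Conversely, $\mathit{Run}(m,p)$ is simulated by the port of a dummy candidate. If $x\in L$, then $\mathit{Run}(\ell(n))$ is simulated by the port of an accepting run. ∎

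**Lemma 5.** *$L\le_m\mathrm{CC}(\mathcal O_L)\le_{tt}L$.*

*Proof.* Given $x$, let $m=\ell(|x|)$. Let $D$ be the conjunction of $G$, of $\exists r.\Pi(\{m-1\})$, and of the concepts
$$\exists r.\big(G\sqcap\exists r.\Pi(\{0,\dots,m\}\setminus\{j\})\sqcap\exists r.\Pi(\{j\})\big)\qquad(0\le j<m).$$
The conjunct $\exists r.\Pi(\{m-1\})$ selects the gadgets of length $m$. Among the paths $P_i,\overline P_i$ with $i<m$, only $\overline P_j$ satisfies $\Pi(\{0,\dots,m\}\setminus\{j\})$. As $\overline P_j$ does not satisfy $\Pi(\{j\})$, the $j$-th displayed concept holds iff $\mathit{Pass}_j$ is present. So some gadget in $\mathcal G_L(x)$ satisfies $D$ iff $x\in L$. Lemma 2(c) gives the first reduction.

For the second, by Lemma 2(b) it suffices to solve the gadget problem for $(x,D)$ with one query to $L$. Let $\delta$ be the nesting depth of $D$. If $m\ge\delta+2$, then on positions $0,\dots,\delta$ the path $P_{m-1}$ has $E$ nowhere and $\overline P_{m-1}$ has $E$ everywhere. So the successor with index $m-1$ satisfies every concept of depth at most $\delta$ that any $\mathit{Pass}_j$ or $\mathit{Fail}_j$ satisfies. It follows that all $\mathit{Run}(m,p)$ with $m\ge\delta+2$ agree on $D$.

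It is therefore enough to evaluate $D$ on the gadgets $\mathit{Run}(m,p)$ with $p<m\le\delta+2$ and, if $x\in L$, on $\mathit{Run}(\ell(|x|))$. With the paths cut after position $\delta$, this takes polynomial time. ∎

## 5 Encoding Exponential Time with Convex Vocabularies

We now let models choose a computation by means of disjunctions, while keeping the choice invisible to policies. Let $L\subseteq\{0,1\}^+$, and let $M$ be a rotating machine with property $(\ast)$ that accepts the *complement* of $L$. For $|x|=n$, put
$$\mathcal G'_L(x)=\begin{cases}\{\overline P_n,\ P_n\}&\text{if }x\in L,\\ \{\overline P_n\}&\text{otherwise.}\end{cases}$$
At each word, a model either quits, which produces $P_n$, or presents an accepting tree. Any error in that tree produces $P_n$ as well.

The vocabulary $\mathcal O'_L$ extends (1)–(6) with
$$
\begin{aligned}
&\mathit{Word}\sqsubseteq\mathit{Quit}\sqcup Q_{q_0} &&(18)\\
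&Q_q\sqsubseteq\textstyle\bigsqcup_{a\in\Gamma}X_{q,a}\quad\text{for non-halting }q. &&(19)
\end{aligned}
$$
Here $X_{q,a}$ is the union, if $q$ is existential, or the intersection, if $q$ is universal, of the concepts $\exists\mathsf{nx}.(R_a\sqcap W_b\sqcap Q_{q'})$ for $(b,q')\in\Delta(q,a)$.

The $\mathit{yes}$- and $\mathit{no}$-leaves are kept consistent by pointers into one table of addresses, which is anchored at a nominal:
$$
\begin{aligned}
&Q_{\mathit{yes}}\sqsubseteq\exists\mathsf{pt}.(\mathit{Adr}\sqcap\mathit{In}),\qquad Q_{\mathit{no}}\sqsubseteq\exists\mathsf{pt}.(\mathit{Adr}\sqcap\neg\mathit{In}) &&(20)\\
&\mathit{Adr}\sqsubseteq\exists\mathsf{pt}.\mathit{Adr},\qquad \mathit{Adr}\sqsubseteq(\le1\ \mathsf{pt}^-.A_b)\quad\text{for }b\in\Gamma. &&(21)
\end{aligned}
$$
The tracks are the following, where $a$ ranges over $\Gamma$ and $q$ over $\{\mathit{yes},\mathit{no}\}$.

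| Track | Moves | Alarm | Chain included in $r$ |
|---|---|---|---|
| $\mathsf{ruler}$ | $\mathsf{ch}^-$ | $\mathit{Word}\sqcup\mathit{Tail}$ | $\mathsf{wd}^-\circ\mathit{Word}?\circ\mathsf{ruler}$ |
| $\mathsf{quit}$ | $\mathsf{ch}^-$ | $\mathit{Root}$ | $\mathsf{wd}^-\circ\mathit{Quit}?\circ\mathsf{quit}$ |
| $\mathsf{read}_a$ | $\mathsf{nx}^-,\mathsf{ch}^-$ | $\bigsqcup_{b\ne a}W_b$ | $\mathsf{wd}^-\circ\mathsf{down}\circ R_a?\circ\mathsf{read}_a$ |
| $\mathsf{copy}_a$ | $\mathsf{nx},\mathsf{pt}$ | $\mathit{Adr}\sqcap\neg A_a$ | $\mathsf{wd}^-\circ\mathsf{down}\circ W_a?\circ\mathsf{copy}_a$ |
| $\mathsf{end}$ | $\mathsf{pt}$ | $\mathit{Adr}\sqcap\neg\exists\mathsf{pt}.(\mathit{Adr}\sqcap\{o\})$ | $\mathsf{wd}^-\circ\mathsf{down}\circ Q_q?\circ\mathsf{end}$ |

This is an encoding vocabulary in $\mathcal{SROIQ}$. If $M$ does not use $\mathit{yes}$ and $\mathit{no}$, we omit (20), (21) and the last two rows, and the vocabulary is in $\mathcal{SRIQ}$. In that case the parts of the next proof that concern addresses are omitted too.

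**Lemma 6.** *$\mathcal O'_L$ realizes $\mathcal G'_L$.*

*Proof.* We start with (R1). Fix a model and a word $x$ of length $n\ge1$. The walk from $e_x$ up to $e_\varepsilon$ and into the tail visits $e_\varepsilon$ at position $n$. Its $\mathsf{ruler}$-thread starts at a successor of $d_x$ and simulates $\overline P_n$.

Suppose that no successor of $d_x$ simulates $P_n$. We must show that $M$ accepts $x$. By the supposition, no infinite thread that starts at a successor of $d_x$ has an alarm at position $n$. The track $\mathsf{quit}$ shows that $e_x$ is not in $\mathit{Quit}$, so it is in $Q_{q_0}$.

Unfold (19) from $e_x$, choosing one disjunct and its witnesses at each node. This gives a tree whose non-root nodes are $\mathsf{down}$-successors of $e_x$, each annotated with a letter read, a letter written, and a state.

Consider a node that reads $a$. The walk from it up to $e_x$, then to $e_\varepsilon$ and into the tail, gives an infinite $\mathsf{read}_a$-thread. At position $n$ is the element that wrote the letter that should be read, or that carries it as a letter of $x$. There is no alarm at that position, so this letter is $a$. Hence our tree is a tree of configurations of $M$ on $x$, with the required branching and with halting leaves.

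Now consider a $\mathit{yes}$- or $\mathit{no}$-leaf with word $w=w_1\cdots w_n$. By $(\ast)$, these letters were written by non-root nodes $s_1,\dots,s_n$, where $s_n$ is the leaf. By (20) and (21), there is an infinite $\mathsf{pt}$-path $s_n,u_1,u_2,\dots$ with all $u_k$ in $\mathit{Adr}$, where $u_1$ is in $\mathit{In}$ iff the state is $\mathit{yes}$.

For $1\le k\le n$, the walk $s_k,\dots,s_n,u_1,u_2,\dots$ visits $u_k$ at position $n$. The track $\mathsf{copy}_{w_k}$ thus shows that $u_k$ is in $A_{w_k}$. Likewise, the track $\mathsf{end}$ shows that $o$ is a $\mathsf{pt}$-successor of $u_n$ and is in $\mathit{Adr}$.

By the number restrictions in (21), $u_n$ is determined by $w_n$, then $u_{n-1}$ by $w_{n-1}w_n$, and so on. So $u_1$ depends only on $w$, and no word occurs at leaves of both kinds. The tree is accepting, which proves (R1).

For (R2), we build $\mathcal J$ as follows and then complete it.

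- If $x\in L$, label $e_x$ with $\mathit{Quit}$.
- If $x\in\{0,1\}^+\setminus L$, label $e_x$ with $Q_{q_0}$ and make it the root of an accepting tree for $x$, with $\mathsf{nx}$-edges. Label each other node with $R_a,W_b,Q_{q'}$, according to the step that leads to it.
- Add an instance $\langle w\rangle$ of $\mathit{Adr}$ for each $w\in\Gamma^*$, with $o=\langle\varepsilon\rangle$. Give $o$ a $\mathsf{pt}$-loop. Give $\langle bw\rangle$ the label $A_b$ and a $\mathsf{pt}$-edge to $\langle w\rangle$.
- Give each $\mathit{yes}$- or $\mathit{no}$-leaf with word $w$ a $\mathsf{pt}$-edge to $\langle w\rangle$. Put $\langle w\rangle$ in $\mathit{In}$ iff $w$ occurs at a $\mathit{yes}$-leaf.

By $(\ast)$, the trees of different inputs share no word at such leaves. So (20) holds, and $\mathcal J$ is a model.

If $x\in L$, the only threads leaving $d_x$ are the $\mathsf{ruler}$- and $\mathsf{quit}$-threads, which are $\overline P_n$ and $P_n$. If $x\notin L$, we claim that no thread leaving $d_x$ has $E$ at position $n$.

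- The $\mathsf{ruler}$-thread is $\overline P_n$.
- A $\mathsf{read}_a$-thread starts at a node that reads $a$. The element $n$ steps above it is labelled $W_a$ and with no other $W_b$.
- A $\mathsf{copy}_a$-thread starts at a node that writes $a$. If it is at an address at position $n$, then it passed through a leaf at some position $j<n$. The word $w$ of that leaf has $w_{n-j}=a$. The address reached is $\langle w_{n-j}\cdots w_n\rangle$, which is in $A_a$.
- An $\mathsf{end}$-thread from a leaf with word $w$ is at $\langle w_n\rangle$ at position $n$. That address has the $\mathsf{pt}$-successor $o$.

Therefore, relating the ports at position $k$ of these threads to position $k$ of $\overline P_n$ is a simulation. This proves (R2). ∎

**Lemma 7.** *$L\le_m\mathrm{CC}(\mathcal O'_L)\le_{tt}L$, and the first reduction takes linear time.*

*Proof.* Some gadget in $\mathcal G'_L(x)$ satisfies $\Pi(\{|x|\})$ iff $x\in L$, and the corresponding query (8) has linear size. The gadget problem for $(x,D)$ is solved by evaluating $D$ on two paths and asking whether $x\in L$. Apply Lemma 2. ∎

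## 6 The Spectrum of Compliance Problems

It remains to show that no other complexities occur. We use three known results.

- **(F1)** For every regular set of role inclusions and every role $R$, there is a finite automaton with the following property. In the closure of an interpretation under the inclusions, $R$ connects $d$ to $e$ iff some walk from $d$ to $e$ in the original interpretation spells an accepted word [12].
- **(F2)** If the role inclusions are fixed, then knowledge base satisfiability is in ExpTime for $\mathcal{SRIQ}$ and in NExpTime for $\mathcal{SROIQ}$. Indeed, chains can be eliminated at a cost polynomial in the size of the automata of (F1) [13], and the remaining logics have these bounds [6,20].
- **(F3)** The universal models of [18,19] have the following form for a fixed Horn-$\mathcal{SRIQ}$ vocabulary. There is a finite family of labelled trees, possibly with loops at their nodes, each with finitely many non-isomorphic subtrees. Given an ABox, in polynomial time one can either detect inconsistency, or compute a finite interpretation and the members of the family to be attached to each of its elements. The closure of the result under the role inclusions is a model that maps homomorphically into every model.

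**Lemma 8.** *$\mathrm{CC}(\mathcal O)$ is in NP, ExpTime or coNExpTime when $\mathcal O$ is in Horn-$\mathcal{SRIQ}$, $\mathcal{SRIQ}$ or $\mathcal{SROIQ}$, respectively.*

*Proof.* Introduce a concept name for each concrete property and each piece, in the sense of Lemma 1. Replace every interval constraint by a union of these names, and make the names of each functional property pairwise disjoint. This preserves entailment. As $\mathcal K$ contains no role inclusions, the last two bounds follow by applying (F2) to $\mathcal K\cup\mathcal O\cup\{(C\sqcap\neg D)(a)\}$, for a new individual $a$.

Now let $\mathcal O$ be Horn. Regard each of the polynomially many trees of the disjuncts of $C$ as an ABox. Alternate the computation of (F3) with applying the axioms of $\mathcal K$ to the finite part. Each round before the last merges elements or adds a name, so there are polynomially many rounds. The attached trees carry only symbols of $\mathcal O$, so $\mathcal K$ does not constrain them. We either detect inconsistency or obtain a universal model. It remains to verify in NP that some disjunct of $D$, of size $n$, maps into this model at the root.

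Suppose that it does. In the attached trees, mark the images of its nodes, their least common ancestors, and the roots of the trees concerned. There are $O(n)$ marks. Let $d'$ be a marked node and $d$ its nearest marked proper ancestor. For a node $e$ strictly between them, let the *segment* of $e$ consist of the path from $d$ to $e$ and the subtrees branching off its inner nodes.

The *behaviour* of the segment records two things. The first is the isomorphism type of the subtree at $e$. The second is the set of state changes of the automata (F1) that walks inside the segment can produce, for each choice of initial and final node in $\{d,e\}$. The number of behaviours depends only on $\mathcal O$.

If two nodes between $d$ and $d'$ have segments with the same behaviour, replace the subtree at the upper node by the subtree at the lower node, together with its marks. The interpretation stays the same up to isomorphism. All role connections between marked nodes and elements of the finite part are preserved. Repeating this, we obtain a match at depth $O(n)$.

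We guess such a match and the paths leading to it. Each required role connection is then a reachability question in the product of an automaton with a graph of polynomial size. Excursions into the remaining subtrees are read from a fixed finite table. ∎

We can now state the main result.

**Theorem 1.** *Let $(\mathcal L,\mathbf C)$ be one of (Horn-$\mathcal{SRIQ}$, NP), ($\mathcal{SRIQ}$, ExpTime) and ($\mathcal{SROIQ}$, coNExpTime).*

1. *For every vocabulary $\mathcal O$ in $\mathcal L$, the problem $\mathrm{CC}(\mathcal O)$ of Definition 1 is in $\mathbf C$.*
2. *For every $L\in\mathbf C$ there is a convex vocabulary $\mathcal O$ in $\mathcal L$ such that $L\le_m\mathrm{CC}(\mathcal O)\le_{tt}L$. It is computable from a machine for $L$ and its time bound. The instances produced by the first reduction have $\mathcal K=\emptyset$, no unions, no intervals, and a single role name.*

*Proof.* The first statement is Lemma 8. For the second, replace $L$ by $\{x10^{|x|^k}\mid x\in L\}$. The original language is $\le_m$-reducible to this one, which is $\le_{tt}$-reducible to the original. For $k$ large enough, the new language satisfies the hypothesis of Lemma 3(a) if $\mathbf C$ is NP. In the other two cases its complement satisfies the hypothesis of Lemma 3(b) or 3(c), respectively, and the machines of 3(b) have property $(\ast)$ vacuously.

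The reductions are given by Lemmas 5 and 7, and the instances they produce have the form (8). Convexity follows from Lemmas 2(a), 4 and 6. All the constructions are effective. ∎

The first reduction uses only $r$ and the six concept names, while the second allows every symbol. So the theorem holds whether the vocabulary makes public only $r$, all its roles, or anything in between.

**Corollary 1.**

*(a) There are Horn-$\mathcal{SRIQ}$ vocabularies whose compliance problems are polynomial-time Turing equivalent to graph isomorphism and to integer factoring. If $\mathrm P\ne\mathrm{NP}$, there is one whose compliance problem is neither in P nor NP-hard.*

*(b) There is a convex $\mathcal{SRIQ}$ vocabulary whose compliance problem is decidable in time $n^{O(\log n)}$ but is not in P.*

*(c) For every $k\geq 1$, there is a convex $\mathcal{SRIQ}$ vocabulary whose compliance problem is in P but is not decidable in time $O(n^k)$.*

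*Proof.* For (a), apply Theorem 1 and Ladner's theorem [15]. For (b) and (c), the time hierarchy theorem gives languages in $\mathrm{DTIME}(n^{\log n})\setminus\mathrm P$ and in $\mathrm P\setminus\mathrm{DTIME}(n^k)$. Their complements satisfy the hypothesis of Lemma 3(b) without padding, so Lemma 7 applies directly. ∎

Corollary 1 limits the compilation of vocabularies once roles are shared. Without a vocabulary, compliance is decidable within a fixed polynomial [3]. Hence the queries over the vocabulary in (b) have no polynomial-time translation into plain $\mathcal{PL}$ with boundedly many intervals. By (c), even for tractable convex vocabularies, the time needed for such a translation has no common polynomial bound.

Nor can the tractable vocabularies be recognized.

**Corollary 2.** *The set of $\mathcal{SRIQ}$ vocabularies $\mathcal O$ with $\mathrm{CC}(\mathcal O)\in\mathrm P$ is $\Sigma^0_2$-complete, and hardness holds on convex vocabularies. If $\mathrm P\neq\mathrm{NP}$, the corresponding set of Horn-$\mathcal{SRIQ}$ vocabularies is not recursively enumerable.*

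*Proof.* Tractability means that some polynomially clocked machine agrees with $\mathrm{CC}(\mathcal O)$ on all instances. Entailment is decidable, so this is a $\Sigma^0_2$ condition.

For hardness, fix $Z\in\mathrm{DTIME}(2^{O(n)})$ such that neither $Z$ nor its complement has an infinite subset in P [1,10]. Given a Turing machine $T$, let $Y_T$ be the set of words $x$ such that $T$, started on the empty tape, prints an output symbol at step $|x|$. Then $Y_T\in\mathrm P$, and deciding whether $Y_T$ is finite is $\Sigma^0_2$-complete.

If $Y_T$ is finite, then $Y_T\cap Z\in\mathrm P$. Conversely, if $Y_T\cap Z\in\mathrm P$, then also $Y_T\setminus Z\in\mathrm P$, so both sets are finite. Theorem 1, applied to $Y_T\cap Z$, thus computes a convex vocabulary that is tractable iff $Y_T$ is finite.

For the Horn case, apply Theorem 1 to the set of satisfiable formulas $\varphi$ such that $T$ halts within $|\varphi|$ steps. This set is empty if $T$ does not halt, and NP-complete otherwise. ∎

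## 7 Related Work

The language $\mathcal{PL}$ was introduced in [3], and it was combined with oracles in [4] following the import-by-query method [8]. The journal article [5] adds negative results on the imported ontologies and compiles oracles into $\mathcal{PL}$ for a fixed set of business policies. The positive results of [4,5] assume that no roles are shared. Cuenca Grau and Motik [8] do consider shared roles, but they study which reasoning tasks an oracle interface supports.

The closest result for a fixed ontology is due to Bienvenu et al. [2, Theorem 17]. They give an OWL2-QL ontology for which answering tree-shaped queries is NP-hard, which already shows that convexity does not make such queries tractable. Theorem 1 concerns more expressive logics and determines every polynomial-time degree that they attain.

Realizing a whole complexity class in order to exclude a dichotomy goes back to Feder and Vardi [9]. Lutz and Wolter [16] realize every problem in coNP as the *data* complexity of an $\mathcal{ALCF}$ TBox and prove that tractability is undecidable in that setting. Hernich et al. [11] give further non-dichotomy results. Both works rely on labels that queries cannot see, an idea that we also use. There, the query is fixed and the computation is laid out on the data, which may be an arbitrary graph. In our hard instances the left-hand side is one concept name and the right-hand side is a tree, so the computation has to be generated and concealed by the vocabulary.

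Other known ingredients are the detection of errors in a computation by a pattern of fixed length [17], the use of $\mathsf{Self}$ for tests in role chains [14], and the use of nominals, inverse roles and counting to identify exponentially many elements [21].

## 8 Conclusions

For fixed vocabularies and boundedly many intervals per simple policy, one shared role lets compliance checking take every complexity, up to polynomial-time equivalence, below the worst case of Horn-$\mathcal{SRIQ}$, $\mathcal{SRIQ}$ and $\mathcal{SROIQ}$. Convexity excludes none of these complexities. Every decidable sufficient condition for fast compliance checking misses some tractable $\mathcal{SRIQ}$ vocabularies.

Our vocabularies are built for the purpose, and their shared role is defined by chains with inverse roles. The theorem does not determine the spectrum of vocabularies whose shared roles are simple, nor that of the standard profiles of OWL2. It suggests that performance guarantees for standardized vocabularies should be based on restrictions on how shared roles are defined.
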